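# Nonlinear Sampling at Any Slope Ratio: Matched and Gaussian Pairs of Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal in a shift-invariant space passes through a known increasing memoryless nonlinearity, and is then prefiltered and sampled once per degree of freedom. Unless the signal and sampling spaces coincide, guarantees based on the angle between them restrict the ratio of the largest to the smallest slope of the nonlinearity. We ask which pairs of spaces need no such restriction. We show that a train of Gaussian pulses of any width is stably recovered through a synchronized Gaussian prefilter of any other width, for every continuously differentiable distortion whose slope lies between two positive constants. In an $\ell_p$ norm determined by the two widths, the stability constant does not depend on the largest slope. We then prove a converse for generators that are analytic and exponentially decaying in a strip and satisfy a nondegeneracy condition on the Zak transform, when the input pulse has a monotone tail. In this class, up to periodic gains and a common time warp, matched pairs and Gaussian pairs are the only ones that tolerate every such distortion. The nondegeneracy and tail conditions are automatic for totally positive generators.**

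***Index Terms*—Companding, Gaussian generators, generalized sampling, nonlinear sampling, shift-invariant spaces, Zak transform.**

## I. INTRODUCTION

Sensors and amplifiers often compress the amplitude of a signal before it reaches the prefilter of an analog-to-digital converter. The recorded data are then

$$x_n=\int m(y(t))\,s(t-n)\,dt,\qquad n\in\mathbb Z,$$

where $m$ is an increasing curve. The input $y$ lies in a known space $\mathcal A$, and the shifts of $s$ span the sampling space $\mathcal S$.

In two classical situations the severity of the compression is immaterial. If the samples are ideal, one applies $m^{-1}$ to each of them [1]. If $\mathcal S=\mathcal A$, the acquisition map is a monotone operator. This is the mechanism behind the companding theorems of Beurling, Landau and Miranker [2].

General pairs were treated by Dvorkind, Eldar and Matusiak [3]. They reduced uniqueness to direct sum conditions $w\mathcal A\oplus\mathcal S^\perp=L_2$, where the function $w$ takes its values among the slopes of $m$, and they proposed a Newton algorithm. Their sufficient condition for the direct sums forces

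$$\frac{\sup m'}{\inf m'}<\frac1{\sin(\mathcal A,\mathcal S)}. \tag{1}$$

Faktor, Michaeli and Eldar [4] gave a condition that is insensitive to the overall gain of $m$. Sun [5] developed an $\ell_p$ theory for localized generators, based on strict monotonicity. In these works too, the permitted variation of the slope is tied to the gap between the spaces. The broader framework of [6] takes stability as a hypothesis.

In this paper we ask for which pairs $(\mathcal A,\mathcal S)$ the restriction on the slope ratio can be dropped altogether. We call such pairs *universal*. One might expect only matched spaces to qualify. Alternatively, any two Chebyshev systems of equal finite dimension on an interval have nonsingular weighted cross-Gram matrices [7], so one might expect all totally positive generators to qualify.

Neither guess is correct. The spaces generated by $e^{-\alpha t^2}$ and $e^{-\beta t^2}$ form a universal pair for all $\alpha,\beta>0$, although their angle can be arbitrarily close to $90^\circ$. Conversely, for the regular analytic generators of Section II, and an input pulse with a monotone tail, this is the only unmatched example up to periodic gains and a common time warp. To our knowledge, both statements are new.

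For the positive result we write a Gaussian pulse train as a Gaussian times a Laurent polynomial in $e^{2\alpha t}$. This substitution was used by Baranov, Belov and Gröchenig [8], whose description of complete interpolating sequences is likewise independent of the width. Their result, like the perturbation theorem of [9] for totally positive generators, concerns linear pointwise sampling. Our new step is to raise the moduli of the roots to the power $\beta/\alpha$, which produces a quantitative duality between the two spaces.

For the converse we start from a determinant sign condition that is familiar in finite dimensions [10]. On the whole line, distant perturbations of the sampling lattice act additively, and this turns the sign condition into an identity. We solve the identity by a Taylor expansion, in the manner of the equality problem for Cauchy means [11].

Section II fixes the notation and the class of generators, and Section III states the classification. Stability and convergence of the algorithm of [3] are established in Section IV. Sections V and VI prove the converse. Examples appear in Section VII, and Section VIII concludes. Two supporting proofs are deferred to the appendixes.

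## II. NOTATION AND PRELIMINARIES

Signals and sequences are real, $\|\cdot\|_p$ is the $\ell_p$ norm, and $g_\alpha(t)=e^{-\alpha t^2}$. For a generator $a$ and a bounded sequence $c$ we write $Ac=\sum_kc_ka(\cdot-k)$, and we set $\mathcal A=V(a)=A(\ell_2)$. The operator $S$ and the space $\mathcal S=V(s)$ are defined in the same way. We use the following terms.

- A *distortion* is a function $m\in C^1(\mathbb R)$ with $m(0)=0$ and $L\le m'\le U$ for some $0<L\le U<\infty$.
- A *weight* is a measurable function with $L\le w\le U$ for some such $L,U$.
- A *gain* is a positive, real-analytic, 1-periodic function.
- A *warp* is a real-analytic function with $\phi(t+1)=\phi(t)+1$. It need not be monotone.

The acquisition map is $\Phi(c)=S^*(m\circ Ac)$. For a weight $w$ let $G_w=S^*wA$, so that

$$(G_w)_{nk}=\int s(t-n)\,w(t)\,a(t-k)\,dt .$$

When the shifts of $a$ and $s$ are Riesz bases of their spans, $G_w$ is invertible on $\ell_2$ exactly when $w\mathcal A\oplus\mathcal S^\perp=L_2$. As in [3],

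$$\Phi(c)-\Phi(c')=G_w(c-c'),\qquad w=\int_0^1m'\big(uAc+(1-u)Ac'\big)\,du, \tag{2}$$

and this $w$ takes values in $[L,U]$.

### A. Regular Generators

We call a generator *analytic* if, for some $\delta>0$, it extends holomorphically to $|\operatorname{Im}t|<\delta$ and is $O(e^{-\delta|t|})$ there. Its Zak transform and its alternating sum are

$$Z_a(t,z)=\sum_ka(t-k)z^k,\qquad \sigma_a(t)=Z_a(t,-1).$$

Since $\sigma_a(t+1)=-\sigma_a(t)$, the function $\sigma_a$ always has real zeros. We require these unavoidable zeros to be nondegenerate.

*Definition 1:* An analytic generator $a$ is *regular* if, at every real zero $\tau$ of $\sigma_a$,

1. $\sigma_a'(\tau)\neq0$;
2. $z=-1$ is a simple zero of $Z_a(\tau,\cdot)$, and is its only zero on $|z|=1$.

For a regular generator, $Z_a(\cdot,z)\not\equiv0$ whenever $|z|=1$, so the shifts form a Riesz basis of $V(a)$. Condition 2 also shows that

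$$\text{the functions } a(\cdot-k),\ k\in\mathbb Z,\ \text{have no common real zero.} \tag{3}$$

Recall that a nonzero $a$ is totally positive if $\det[a(t_i-u_j)]\ge0$ for all increasing finite sequences $(t_i)$, $(u_j)$. Gaussians and hyperbolic secants are examples.

*Proposition 1:* Every analytic totally positive generator is regular and is monotone on a half-line. Every analytic generator can be made regular by adding an arbitrarily small finite combination of shifted Gaussians.

*Proof:* See Appendix I. $\square$

## III. PROBLEM FORMULATION

*Definition 2:* The pair $(\mathcal A,\mathcal S)$ is *universal* if for every distortion $m$ there is $C>0$ such that

$$\|\Phi(c)-\Phi(c')\|_2\ge C\|c-c'\|_2,\qquad c,c'\in\ell_2 .$$

This property does not depend on the Riesz bases chosen for the two spaces.

*Definition 3:* The pair is *matched* if $\mathcal S=\rho\mathcal A$ for a gain $\rho$. It is *Gaussian* if

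$$\mathcal A=V(\rho_1\cdot g_\alpha\circ\phi),\qquad \mathcal S=V(\rho_2\cdot g_\beta\circ\phi) \tag{4}$$

for some $\alpha,\beta>0$, gains $\rho_1,\rho_2$ and a common warp $\phi$.

The first generator in (4) has Zak transform $\rho_1(t)Z_{g_\alpha}(\phi(t),z)$, so its shifts form a Riesz basis, and likewise for the second. Our main result is the following.

*Theorem 1:* Let $a$ and $s$ be regular generators, and consider the statements:

- (a) the pair $(\mathcal A,\mathcal S)$ is matched or Gaussian;
- (b) $w\mathcal A\oplus\mathcal S^\perp=L_2$ for every weight $w$;
- (c) the pair $(\mathcal A,\mathcal S)$ is universal.

Then (a) and (b) are equivalent, and they imply (c). If $a$ is monotone on some half-line, all three are equivalent.

## IV. STABLE RECOVERY

For a matched pair we may take $s=\rho a$. Then $G_w\ge L(\min\rho)A^*A$, which gives (b) and, by (2), also (c). This argument tests $wf$ against $\rho f$, a member of $\mathcal S$ that has the same sign as $f$. We now construct such a test function for two different Gaussians.

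### A. Test Functions With Prescribed Signs

Fix $\alpha,\beta>0$ and the conjugate exponents

$$p=1+\beta/\alpha,\qquad q=1+\alpha/\beta .$$

Put $b=1/\min(\alpha,\beta)$, $\gamma=2(\alpha+\beta)$ and

$$J=\int_{-1/2}^{1/2}e^{-(\alpha+\beta)t^2}dt,\qquad K=Je^{-2\gamma b^2}.$$

*Lemma 1:* For every finitely supported $c\ne0$ there is a finitely supported $d\neq0$ such that $f=\sum c_kg_\alpha(\cdot-k)$ and $\tilde f=\sum d_kg_\beta(\cdot-k)$ satisfy

$$f\tilde f\ge0\ \text{ on }\mathbb R,\qquad \int f\tilde f\ge K\|c\|_p\|d\|_q .$$

*Proof:* We have $f(t)=e^{-\alpha t^2}F(e^{2\alpha t})$, where

$$F(z)=\sum_kc_ke^{-\alpha k^2}z^k=\pm e^{2\alpha\mu}z^l\prod_j\big(z-\omega_je^{2\alpha t_j}\big)$$

with $\mu,t_j\in\mathbb R$, $l\in\mathbb Z$ and $|\omega_j|=1$. Keeping the same sign, define $d$ by

$$\sum_kd_ke^{-\beta k^2}z^k=\pm e^{2\beta\mu}z^l\prod_j\big(z-\omega_je^{2\beta t_j}\big).$$

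Nonreal roots remain in conjugate pairs, so $d$ is real. In both $f$ and $\tilde f$, a factor with $\omega_j=1$ has the sign of $t-t_j$, and the remaining root factors have a positive product. Hence $f\tilde f\ge0$.

Both signals are controlled by the single function

$$\psi(t)=\mu+lt+\sum_j\max(t,t_j)-t^2/2 .$$

Indeed, on the circle $|z|=e^{2\alpha t}$,

$$\prod_j\big(1-e^{-2\alpha|t-t_j|}\big)\le \frac{e^{-\alpha t^2}|F(z)|}{e^{2\alpha\psi(t)}}\le\prod_j\big(1+e^{-2\alpha|t-t_j|}\big), \tag{5}$$

and the same holds for the second polynomial with $\beta$ in place of $\alpha$. Let $E=\int e^{\gamma\psi}$, and let $\eta(t)=e^{-|t|/b}/(2b)$, a probability density. Direct integration gives

$$\eta*\psi=\psi-b^2+b^2\sum_j\eta(\cdot-t_j). \tag{6}$$

We first bound the coefficients. Since $\alpha b\ge1$, we have $\log(1+e^{-2\alpha|t|})\le2\alpha b^2\eta(t)$. Cauchy's estimate, (5) and (6) yield

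$$|c_k|e^{-\alpha(t-k)^2}\le\exp\big(2\alpha(\eta*\psi)(t)+2\alpha b^2\big).$$

Raise this to the power $p$, noting that $2\alpha p=\gamma$. By Jensen's inequality,

$$|c_k|^pe^{-(\alpha+\beta)(t-k)^2}\le e^{\gamma b^2}(\eta*e^{\gamma\psi})(t).$$

Integrating over $|t-k|\le1/2$ and summing over $k$ gives $J\|c\|_p^p\le e^{\gamma b^2}E$. In the same way $J\|d\|_q^q\le e^{\gamma b^2}E$. Therefore

$$J\|c\|_p\|d\|_q\le e^{\gamma b^2}E. \tag{7}$$

Next we bound the product from below. Put

$$\ell(t)=-\log(1-e^{-2\alpha|t|})-\log(1-e^{-2\beta|t|}),$$

so that $\log(f\tilde f)\ge\gamma\psi-\sum_j\ell(\cdot-t_j)$ by (5). Expanding the logarithm,

$$-\int\log(1-e^{-2\alpha|u|})\cosh(\alpha u)\,du=\frac4\alpha\sum_{n\ge1}\frac1{4n^2-1}=\frac2\alpha .$$

The function $\ell$ is even and nonnegative, and $\eta(t-u)+\eta(t+u)\le2\cosh(u/b)\,\eta(t)$. Consequently

$$\eta*\ell\le\Big(\frac2\alpha+\frac2\beta\Big)\eta\le\gamma b^2\eta .$$

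Together with (6), this gives $\eta*\log(f\tilde f)\ge\gamma\psi-\gamma b^2$, regardless of the number and location of the roots. By Jensen's inequality, $\eta*(f\tilde f)\ge e^{-\gamma b^2}e^{\gamma\psi}$. Thus $\int f\tilde f\ge e^{-\gamma b^2}E$, and (7) completes the proof. $\square$

### B. Stability of Gaussian Pairs

*Theorem 2:* Let $a=\rho_1\cdot g_\alpha\circ\phi$ and $s=\rho_2\cdot g_\beta\circ\phi$ be as in (4), and put $K_0=K\min(\rho_1\rho_2)/\max|\phi'|$. For every distortion with $L\le m'\le U$,

$$\|\Phi(c)-\Phi(c')\|_p\ge K_0L\,\|c-c'\|_p,\qquad c,c'\in\ell_p, \tag{8}$$

where $p=1+\beta/\alpha$. There is also $K_1>0$, depending only on $a$ and $s$, such that for all $1\le\nu\le\infty$

$$\|\Phi(c)-\Phi(c')\|_\nu\ge K_1\frac{L^2}{U}\|c-c'\|_\nu,\qquad c,c'\in\ell_\nu. \tag{9}$$

For every weight with values in $[L,U]$, the matrix $G_w$ is invertible on each $\ell_\nu$, and its inverse has norm at most $U/(K_1L^2)$.

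*Proof:* Let $c$ be finitely supported and take $d$ from Lemma 1. Since $f\tilde f\ge0$,

$$\langle G_wc,d\rangle=\int w\rho_1\rho_2\,(f\tilde f)\circ\phi\ \ge\ \frac{L\min(\rho_1\rho_2)}{\max|\phi'|}\int\big((f\tilde f)\circ\phi\big)\,\phi'\ \ge\ K_0L\|c\|_p\|d\|_q .$$

By Hölder's inequality and density, $\|G_wc\|_p\ge K_0L\|c\|_p$ on $\ell_p$. With (2), this proves (8). Exchanging $\alpha$ and $\beta$ shows that $G_w^T$ is bounded below on $\ell_q$. Hence $G_w$ is invertible on $\ell_p$.

To pass to other exponents we use the standard exponential conjugation argument (cf. [12]). We have $|(G_w)_{nk}|\le CUe^{-2|n-k|}$. Fix an index $j$, and let $D$ be diagonal with entries $e^{\delta\min(|n-j|,N)}$, where $0<\delta\le1$. Then $|D_{nn}/D_{kk}-1|\le\delta e^{|n-k|}$, so $DG_wD^{-1}-G_w$ has norm at most $C'U\delta$ on $\ell_p$.

Choose $\delta=\min\{1,K_0/(2C')\}L/U$. Then $DG_wD^{-1}$ is bounded below by $K_0L/2$. Apply this bound to $D$ times the $j$th column of $G_w^{-1}$, and let $N\to\infty$. We obtain

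$$|(G_w^{-1})_{nj}|\le\frac2{K_0L}e^{-\delta|n-j|}.$$

The row and column sums of the inverse are therefore $O(U/L^2)$. Schur's test gives the last assertion, and (2) gives (9). $\square$

This proves that (a) implies (b) and (c) in Theorem 1.

### C. Convergence of the Newton Iterations

Given samples $x$, the algorithm of [3] is

$$c^{(n+1)}=c^{(n)}-h_n\Phi'(c^{(n)})^{-1}e_n,\qquad e_n=\Phi(c^{(n)})-x, \tag{10}$$

where $h_n$ is the first of $1,\frac12,\frac14,\dots$ for which $\|e_{n+1}\|_2^2\le(1-h_n/2)\|e_n\|_2^2$. The usual analysis now applies at every slope ratio.

*Corollary 1:* For a matched or Gaussian pair and any distortion, $\Phi$ is a bijection of $\ell_2$. If $m'$ is Lipschitz, then (10) converges to $\Phi^{-1}(x)$ from every starting point, and the convergence is eventually quadratic.

*Proof:* Since $\sup|Ac|\le C\|c\|_2$, the map $\Phi$ is continuously differentiable, with $\Phi'(c)=G_{m'\circ Ac}$. These derivatives have uniformly bounded inverses. The range of $\Phi$ is open by the inverse function theorem and closed by stability, so $\Phi$ is a bijection.

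If $m'$ is Lipschitz, so is $\Phi'$. A step of size $h\le1$ then gives

$$\|e_{n+1}\|_2\le(1-h)\|e_n\|_2+Bh^2\|e_n\|_2^2$$

with a fixed $B$. The step is accepted whenever $2Bh\|e_n\|_2\le1$. Thus the $h_n$ are bounded below, $e_n\to0$, and eventually $h_n=1$. Since $\Phi$ is bi-Lipschitz, the coefficients converge at the same rate. $\square$

## V. NECESSITY VIA DETERMINANTS

In this section and the next, $a$ and $s$ are regular. We derive statement (a) of Theorem 1 from the following property, which is weaker than (b).

**(H)** $G_w$ is bounded below on $\ell_2$ for every continuous weight with an integer period.

### A. From Distortions to Weights

*Lemma 2:* If the pair is universal and $a$ is monotone on a half-line, then (H) holds.

*Proof:* Suppose that $w$ is a continuous weight and that $\|G_wc^{(j)}\|_2\to0$ for unit vectors $c^{(j)}$. Choose compact intervals $I_j$ such that the energy of $Ac^{(j)}$ outside $I_j$ tends to zero.

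Being analytic and decaying, $a$ is strictly monotone and nonzero on its half-line. We can therefore choose multiples $y_j$ of integer shifts of $a$ that are one-to-one on $I_j$ and satisfy $\min y_{j+1}(I_{j+1})>1+\max y_j(I_j)$. Define $m'=w\circ y_j^{-1}$ on $y_j(I_j)$, and extend it continuously within the bounds of $w$. This specifies a single distortion $m$.

The weight $w_j=m'\circ y_j$ equals $w$ on $I_j$, so $\|G_{w_j}c^{(j)}\|_2\to0$. But $G_{w_j}$ is the derivative of $\Phi$ at the coefficient sequence of $y_j$. This contradicts universality. $\square$

### B. A Sign Condition

Assume (H), and let $w$ be as in that condition. Then

$$G_wc\ne0\quad\text{for every periodic sequence }c\neq0. \tag{11}$$

Otherwise, long truncations of $c$ would have unbounded norms and, by the exponential decay of the entries of $G_w$, bounded images.

Taking $c_k=(-1)^k$ shows that $\int_0^1w\sigma_a\sigma_s\ne0$ for every continuous 1-periodic weight. Hence $\sigma_a\sigma_s$ does not change sign. The zeros of both factors are simple, so the two zero sets coincide. After a common translation, which affects neither (H) nor (a), we may assume $\sigma_a(0)=\sigma_s(0)=0$.

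By regularity, $Z_a(0,z)=(1+z^{-1})H(z)$, with $H$ holomorphic and zero-free near the unit circle. Dividing $Z_a$ by $H$ amounts to applying an invertible digital filter with real, exponentially decaying taps. This preserves regularity and the space $\mathcal A$. We do the same for $s$, and may thus assume

$$a(0)=a(1)=1,\qquad a(n)=0\ \text{ for all other integers }n, \tag{12}$$

and likewise for $s$. Let $\epsilon=\pm1$ be the sign for which $\epsilon\sigma_a\sigma_s\ge0$ after this normalization.

The following objects are defined for both generators, and we omit the subscript when a statement applies to each. Set

$$\lambda_a^+(t)=\sum_{k\ge0}(-1)^ka(t-k),\qquad \lambda_a^-(t)=-\sum_{k<0}(-1)^ka(t-k).$$

These functions are bounded and real-analytic, with $\lambda^+(-\infty)=0$ and $\lambda^-(+\infty)=0$. They satisfy

$$\lambda_a^+-\lambda_a^-=\sigma_a,\qquad \lambda_a^\pm(t)+\lambda_a^\pm(t-1)=a(t),\qquad \lambda_a^\pm(n)=\delta_{n0}. \tag{13}$$

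For a configuration $X=(t_0,\dots,t_{n-1})\in\mathbb R^n$, define

$$T^\pm(X)=\det\big[\lambda^\pm(t_i-j)\big]_{i,j=0}^{n-1}.$$

Both determinants equal 1 at the lattice configuration $(0,1,\dots,n-1)$.

*Lemma 3:* For every configuration, $\epsilon\,(T_a^+-T_a^-)(T_s^+-T_s^-)\ge0$.

*Proof:* Add to each column its predecessor, starting from the last. By (13),

$$T_a^\pm(X)=\det\big[\lambda_a^\pm(t_i),\,a(t_i),\,a(t_i-1),\dots,a(t_i-n+2)\big]. \tag{14}$$

Thus $T_a^+-T_a^-$ is the same determinant with $\sigma_a$ in the first column.

Let $N>n$ be even. Define

$$f_0^a=\sigma_a,\qquad f_j^a(t)=\sum_la(t-j+1-lN),\quad 1\le j<N,$$

and define $f^s_j$ similarly. The coefficient sequences of these functions form a basis of the $N$-periodic sequences. By (11), the matrix $\big[\int_0^Nwf_i^sf_j^a\big]$ is nonsingular for every continuous $N$-periodic weight. These weights form a convex set, so the determinant has a fixed sign $\epsilon_N$. Let $w\,dt$ tend weakly to $\sum_{i<N}\delta_{t_i}$ on $\mathbb R/N\mathbb Z$. We get

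$$\epsilon_N\det[f_j^a(t_i)]\,\det[f_j^s(t_i)]\ge0$$

for arbitrary $t_0,\dots,t_{N-1}$.

Now take $t_i=i$ for $n\le i<N$. By (12), these rows vanish in the first $n$ columns and form a unit triangular block in the others. Each determinant therefore reduces to its leading $n\times n$ minor. The case $n=1$ shows that $\epsilon_N=\epsilon$. As $N\to\infty$, the minors converge to $T_a^+-T_a^-$ and $T_s^+-T_s^-$. $\square$

### C. From Signs to an Identity

Call $X$ *positive* if the four numbers $T_a^\pm(X)$, $T_s^\pm(X)$ are positive. All configurations near a lattice configuration are positive. For positive $X$ put $\chi(X)=\log\big(T^+(X)/T^-(X)\big)$.

*Lemma 4:* There is a real $r\neq0$ such that $\chi_s(X)=r\chi_a(X)$ for all positive configurations, of all lengths.

*Proof:* Let $X=(t_0,\dots,t_{n-1})$ and $Y=(u_0,\dots,u_{n'-1})$ be positive. For $k>n$, join them by a stretch of lattice points:

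$$X_k=(t_0,\dots,t_{n-1},\ n,\dots,k-1,\ k+u_0,\dots,k+u_{n'-1}).$$

The rows of $T^\pm(X_k)$ indexed by $n,\dots,k-1$ are unit vectors, and can be deleted together with their columns. What remains is

$$T^\pm(X_k)=\det\begin{bmatrix}\lambda^\pm(t_i-j)&\lambda^\pm(t_i-j-k)\\ \lambda^\pm(u_i-j+k)&\lambda^\pm(u_i-j)\end{bmatrix}.$$

For either sign, one off-diagonal block tends to zero as $k\to\infty$, and the other stays bounded. Hence $T^\pm(X_k)\to T^\pm(X)T^\pm(Y)$, and $\chi(X_k)\to\chi(X)+\chi(Y)$.

Let $\Omega\subset\mathbb R^2$ be the closure of the set of all points $(\chi_a(X),\chi_s(X))$. We have shown that $\Omega$ is closed under addition. By Lemma 3 it lies in the double cone $\{(u,v):\epsilon uv\ge0\}$. Positive integer combinations of two points of $\Omega$ lie in this cone. By scaling and closure, so does the segment between the two points.

Since $\sigma_a$ and $\sigma_s$ change sign at 0, the one-point configurations near 0 supply points of $\Omega$ in both open quadrants of the cone. A segment within the cone that joins an open quadrant to the opposite closed quadrant must contain the origin. It follows that $\Omega$ lies on a line through the origin, and this line is not a coordinate axis. $\square$

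## VI. IDENTIFYING THE SPACES

We need Lemma 4 only for configurations of one and two points. Define the meromorphic functions

$$R(t)=\frac{\lambda^+(t)}{\lambda^-(t)},\qquad \Lambda(t,u)=\frac{T^+(t,u)}{T^-(t,u)} .$$

Then $R_s=R_a^r$ near $0$, and $\Lambda_s=\Lambda_a^r$ near $(0,1)$. With $v_a^\pm=\lambda_a^\pm/a$ and $v_s^\pm=\lambda_s^\pm/s$, (13) and (14) give

$$\Lambda(t,u)=\frac{v^+(t)-v^+(u)}{v^-(t)-v^-(u)},\qquad \Lambda(t,1)=R(t),\qquad\Lambda(0,u)=R(u-1). \tag{15}$$

We also have $R(0)=1$. If $\sigma(t)\ne0$, then $\lambda^+(t-k)\to0$ and $|\lambda^-(t-k)|\to|\sigma(t)|$, so

$$R(t-k)\to0\quad\text{as }k\to+\infty. \tag{16}$$

In particular $R$ is not constant. Moreover $r\ne-1$, since $R_aR_s\equiv1$ would contradict (16).

### A. The Case $r=1$

Here $R_s=R_a$ identically. Since $R-1=\sigma/\lambda^-$, we get $\lambda_s^-=\rho\lambda_a^-$ with $\rho=\sigma_s/\sigma_a$. The two alternating sums have the same simple zeros, so $\rho$ is real-analytic, zero-free and 1-periodic. By (13), $s=\rho a$, and the pair is matched.

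### B. The Case $r^2\ne1$

*Lemma 5:* If $r^2\ne1$, then $R_a(t)/R_a(t-1)$ is constant.

*Proof:* The functions $v^\pm$ equal 1 at $t=0$ and 0 at $t=1$, so they are not constant. The ratio $(v_a^+)'/(v_a^-)'$ is not constant either, since otherwise $\Lambda_a$ and $R_a$ would be. We can therefore choose an open interval $I$ on which $a$, $s$, the four derivatives $(v^\pm)'$, and the derivative of this ratio have no zeros.

On $I\times I$, both functions $\Lambda$ are analytic and zero-free, with value $(v^+)'/(v^-)'$ on the diagonal. After clearing denominators, $d\Lambda_s/\Lambda_s=r\,d\Lambda_a/\Lambda_a$ is an identity between real-analytic functions on $\mathbb R^2$. It holds near $(0,1)$, and hence everywhere. Thus

$$\log|\Lambda_s|=r\log|\Lambda_a|+C\quad\text{on }I\times I. \tag{17}$$

Use $\xi=\frac12\log|(v_a^+)'/(v_a^-)'|$ as a coordinate on $I$. By (17) on the diagonal, there are positive analytic functions $h_a,h_s$ with

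$$\Big|\frac{dv_a^\pm}{d\xi}\Big|=e^{\pm\xi}h_a(\xi),\qquad \Big|\frac{dv_s^\pm}{d\xi}\Big|=e^{\pm(r\xi+C/2)}h_s(\xi).$$

At the points with coordinates $\xi\pm\delta$, (17) becomes $\mathcal M_r[h_s]=\mathcal M_1[h_a]$, where

$$\mathcal M_r[h]=\frac1{2r}\log\frac{\int_{-\delta}^\delta e^{ru}h(\xi+u)\,du}{\int_{-\delta}^\delta e^{-ru}h(\xi+u)\,du}=\kappa_1+\frac{r^2}6\kappa_3+O(\delta^5).$$

Here $\kappa_j$ are the cumulants of the probability density proportional to $h(\xi+u)$ on $[-\delta,\delta]$. With $\theta=h'(\xi)/h(\xi)$, its first three moments are $\theta\delta^2/3+O(\delta^4)$, $\delta^2/3+O(\delta^4)$ and $\theta\delta^4/5+O(\delta^6)$. Hence

$$\kappa_1=\tfrac13\theta\delta^2+O(\delta^4),\qquad \kappa_3=-\tfrac2{15}\theta\delta^4+O(\delta^6).$$

The terms of order $\delta^2$ give $h_s'/h_s=h_a'/h_a$ for every $\xi$. The two densities, and so all their cumulants, are then identical. The terms of order $\delta^4$ now give $(r^2-1)\theta=0$. Thus $h_a$ is constant, and $|\Lambda_a(t,u)|=e^{\xi(t)+\xi(u)}$ on $I\times I$.

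It follows that

$$\Lambda_a(t,u)\Lambda_a(t',u')=\Lambda_a(t,u')\Lambda_a(t',u)$$

on $I^4$, and hence identically. Taking $(t',u')=(0,1)$ and using (15) gives $\Lambda_a(t,u)=R_a(t)R_a(u-1)$. The claim follows because $\Lambda_a$ is symmetric. $\square$

If $R_a$ had a real zero or pole at $t_0$, Lemma 5 would place one at every point of $t_0+\mathbb Z$. Then $\lambda_a^+$ or $\lambda_a^-$ would vanish on that set, and by (13) so would $a$, contrary to (3). Therefore $R_a$ is positive and analytic on $\mathbb R$.

By (16), the constant in Lemma 5 is $e^{2\alpha}$ with $\alpha>0$. Hence $R_a=e^{2\alpha\phi}$ for a warp $\phi$. By analytic continuation $R_s=e^{2\beta\phi}$ with $\beta=r\alpha$, and (16) shows that $\beta>0$. From $\lambda^-=\sigma/(R-1)$ and (13) we obtain

$$a=\sigma_a\cdot\Psi_\alpha\circ\phi,\qquad s=\sigma_s\cdot\Psi_\beta\circ\phi, \tag{18}$$

where

$$\Psi_\alpha(t)=\frac1{e^{2\alpha t}-1}-\frac1{e^{2\alpha(t-1)}-1}.$$

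The Gaussian space has a generator of the same form.

*Lemma 6:* Let $g(t)=g_\alpha(t-\frac12)$ and $\tilde g=\sigma_g\Psi_\alpha$. Then $\tilde g=\sum_kc_kg(\cdot-k)$, where $c$ decays exponentially and $H(z)=\sum_kc_kz^{-k}$ has no zero on $|z|=1$.

*Proof:* See Appendix II. $\square$

By (18), $a=\rho\cdot\tilde g\circ\phi$ outside a discrete set, where $\rho=\sigma_a/(\sigma_g\circ\phi)$ is 1-periodic. Consequently

$$Z_a(t,1)=\rho(t)H(1)Z_g(\phi(t),1).$$

Since $Z_g(\cdot,1)>0$, the function $\rho$ extends analytically to $\mathbb R$. It has no zeros, by (3). The filter in Lemma 6 is invertible, so

$$\mathcal A=V\big(|\rho|\cdot g_\alpha\circ(\phi-\tfrac12)\big).$$

The same argument applies to $s$, with $\beta$ and the same warp. The pair is therefore Gaussian.

We have shown that (H) implies (a). Together with Section IV and Lemma 2, this proves Theorem 1. $\square$

## VII. EXAMPLES

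### A. Width Versus Delay

Take $a=g_\alpha$ and $s=g_\beta$, and let $\beta\to\infty$. Then $\|S^*g_\alpha\|_2=O(\beta^{-1/2})$, while $\|Sd\|_{L_2}\ge C\beta^{-1/4}\|d\|_2$. Hence $\cos(\mathcal A,\mathcal S)=O(\beta^{-1/4})$, and the slope ratio permitted by (1) tends to 1. Theorem 2 permits every ratio for every $\beta$.

Now take $s=g_\alpha(\cdot-\tau)$ with $0<\tau<\frac12$. The zeros of $\sigma_a$ and $\sigma_s$ differ, so by Section V the pair is not universal, however small $\tau$ is. The angle formula of [13] gives

$$\cos(\mathcal A,\mathcal S)=\min_{|z|=1}\frac{|Z_{g_{\alpha/2}}(\tau,z)|}{Z_{g_{\alpha/2}}(0,z)} .$$

This expression is continuous in $\tau$, equals 1 at $\tau=0$, and vanishes at $\tau=\frac12$. Every angle strictly between $0^\circ$ and $90^\circ$ is thus attained by a nonuniversal pair. No criterion that involves only the angle and the slope bounds can therefore establish universality of two different Gaussians.

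### B. Hyperbolic Secants

Janssen and Strohmer [14] showed that the Zak transform of $\operatorname{sech}(\alpha t)$ equals $\rho(t)H(z)Z_{g_\alpha}(t,z)$, where $\rho$ is a gain and $H$ is positive and continuous on the unit circle. Thus $V(\operatorname{sech}(\alpha\,\cdot))=V(\rho g_\alpha)$. Any centered Gaussian or hyperbolic secant pulse, sampled through any centered Gaussian or hyperbolic secant prefilter, gives a universal pair.

### C. A Nonanalytic Pair

The classification does not extend to merely continuous generators. Let $a(t)=\max(1-|t|,0)$ and $s=a^r$, with $r>0$ and $r\neq1$. Given a finitely supported $c$, put $d_k=\operatorname{sgn}(c_k)|c_k|^r$.

On $[k,k+1]$, the function $Ac$ is a sum of two terms, and $Sd$ is the sum of their signed $r$th powers. The two functions therefore have the same sign. By homogeneity and compactness, the integral of their product over this interval is at least $C(|c_k|^{1+r}+|c_{k+1}|^{1+r})$. This replaces Lemma 1, with $p=1+r$, and the proof of Theorem 2 shows that the pair is universal.

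The pair is not Gaussian, since the spaces contain compactly supported functions. It is not matched either, since $(t/(1-t))^r$ is not a fractional linear function of $t/(1-t)$ on $(0,1)$.

## VIII. CONCLUSION

For regular analytic generators and an input pulse with a monotone tail, we determined when nonlinear generalized sampling is stable at every slope ratio. The spaces must be matched, or both must be Gaussian up to gains and a common warp. In the Gaussian case the widths are arbitrary, and the Newton iterations of [3] converge globally when $m'$ is Lipschitz. The converse does not cover degenerate Zak transforms, nonanalytic generators, or slowly decaying generators such as the sinc function. Section VII-C shows that further universal pairs exist outside our class, and their classification remains open.

## APPENDIX I
## PROOF OF PROPOSITION 1

We use three facts about a continuous integrable totally positive function $a$.

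1. It is log-concave [7].
2. A finite sum $\sum c_ka(\cdot-k)$ has no more sign changes than $c$ [7].
3. Its Zak transform has exactly one zero in $[0,1)\times\{|z|=1\}$, and this zero has $z=-1$ ([15, Theorem 1]; see also [9, Theorem 2.1]).

If $a$ is also analytic, the first fact shows that $a>0$, with $a'>0$ near $-\infty$ and $a'<0$ near $+\infty$. In particular $a$ has monotone tails. Applying the second fact to long truncations shows that, for $N$-periodic $c$, the function $Ac$ has at most $N$ sign changes per period. By the third fact we may translate $a$ so that $\sigma=\sigma_a$ vanishes exactly on $\mathbb Z$, where it changes sign. It remains to show that the zero is simple in each variable.

Suppose that $\sigma'(0)=0$. The sequences $(a(k))$ and $(a'(k))$ are linearly independent, since $a'/a$ takes both signs on $\mathbb Z$. For large even $N$ there is thus an $N$-periodic $c$ such that $f=Ac$ has $f(0)=0$ and $f'(0)=1$. For small $\delta$ of the appropriate sign, $\sigma+\delta f$ changes sign at least three times near 0, and at least once near every other integer. This gives $N+2$ sign changes per period, a contradiction.

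Next let $\sigma_1(t)=\sum_k(-1)^kk\,a(t-k)=-\partial_zZ_a(t,-1)$, and suppose that $\sigma_1(0)=0$. Since $\sigma_1(t+1)=-\sigma_1(t)-\sigma(t)$, the ratio $\vartheta=\sigma_1/\sigma$ is continuous on $\mathbb R$ and satisfies $\vartheta(t+1)=\vartheta(t)+1$. Choose $0<t_-<t_+<1$ and $\mu$ with $\vartheta(t_\pm)=\mu\pm\frac14$. For large even $N$, put $\omega=2\pi/N$ and $c_k=(-1)^k\sin\omega(k-\mu)$. Expanding $Z_a(t_\pm,-e^{i\omega})$ to first order gives, uniformly in $j\in\mathbb Z$,

$$Ac(t_\pm+j)=(-1)^j\sigma(t_\pm)\big[\sin\omega(j\pm\tfrac14)+O(\omega^2)\big].$$

The sines have modulus at least $\sin(\omega/4)$, so they determine the sign of the bracket. There is a sign change between $t_++j$ and $t_-+j+1$ for every $j$. There is another between $t_-+j$ and $t_++j$ for $j=0$ and $j=N/2$. Again we have $N+2$ sign changes per period, a contradiction. Hence $a$ is regular.

Finally, let $a$ be any analytic generator. The alternating sums of $g_1$ and $g_1(\cdot-\frac12)$ have no common zero. By Sard's theorem, adding almost any combination of these two functions makes all zeros of $\sigma_a$ simple. Choose a shifted Gaussian $g$ with $\sigma_g(\tau)\ne0$ at each of the finitely many zeros $\tau\in[0,1)$. Then $Z_g(\tau,\cdot)$ is zero-free on the unit circle.

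Adding $\delta\,[g(t+k)+g(t+k+1)]$ to $a$ leaves $\sigma_a$ unchanged, and adds $\delta z^kZ_g(\tau,z)$ to $H_\tau(z)=Z_a(\tau,z)/(1+z)$. For a suitable integer $k$, each function $z^{-k}H_\tau(z)/Z_g(\tau,z)$ is either identically zero or not identically real on the circle. Being analytic, it takes only finitely many real values there. All but finitely many real $\delta$ therefore give a regular generator.

## APPENDIX II
## PROOF OF LEMMA 6

Put $\zeta=e^{2\alpha t}$ and $Q=e^{2\alpha}$. Then $g(t-k)=g(t)e^{-\alpha k(k+1)}\zeta^k$, so $\sigma_g(t)=g(t)\Theta(\zeta)$ with

$$\Theta(\zeta)=\sum_k(-1)^ke^{-\alpha k(k+1)}\zeta^k .$$

By symmetry $\sigma_g$ vanishes on $\mathbb Z$, so $\Theta(1)=\Theta(Q)=0$. Thus $\tilde g(t)=g(t)B(\zeta)$, where

$$B(\zeta)=\Theta(\zeta)\frac{(1-Q)\zeta}{(\zeta-1)(\zeta-Q)}$$

is holomorphic in $\mathbb C\setminus\{0\}$. Its Laurent series gives an expansion $\tilde g=\sum c_kg(\cdot-k)$ with real coefficients.

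On the circle $|\zeta|=e^{2\alpha t}$ we have $g(t)|\Theta(\zeta)|\le\sum_kg(t-k)\le C$, and the rational factor is $O(e^{-2\alpha|t|})$ for large $|t|$. Cauchy's estimate at $t=k+\frac12$ gives $c_k=O(e^{-2\alpha|k|})$.

The function $\tilde g$ vanishes at all integers other than 0 and 1, and $\tilde g(0)=\tilde g(1)=\sigma_g'(0)/(2\alpha)$. This value is nonzero by Proposition 1. Therefore

$$H(z)Z_g(0,z)=Z_{\tilde g}(0,z)=\tilde g(0)(1+z^{-1}).$$

The only zero of the right-hand side is the simple zero at $z=-1$, where $Z_g(0,\cdot)$ already vanishes. Hence $H$ has no zero on the unit circle.
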